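\documentclass[11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bbm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ques}[thm]{Question}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbbm{1}}
\def\phi{\varphi}

\begin{document}
\title{Rearrangement and the R\'enyi entropy of linear images}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how spherically symmetric decreasing rearrangement of independent random vectors in $\R^d$ affects the R\'enyi entropy of their image under a matrix. For a single linear combination, rearrangement is known not to increase the entropy of any order $p$, and letting $p\to0$ leads to the rearrangement form of the Pr\'ekopa-Leindler inequality. We show that for $0<p<2$, which includes the Shannon entropy, and for every $d$, the inequality extends to a matrix of rank $k$ only in the trivial case that its columns lie on $k$ lines. For $d\le2$ we show that the only positive orders at which it holds for all matrices are $2,3,4,\dots$ and $\infty$, where it follows from the Brascamp-Lieb-Luttinger inequality. The counterexamples are repeated noisy observations of one signal. Their rank has to grow with $p$, since in rank $k$ the inequality holds for all real $p\ge k$.
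\end{abstract}

\section{Introduction}

For a random vector $X$ with density $f$, let $X^*$ have density $f^*$, the spherically symmetric decreasing rearrangement of $f$. The R\'enyi entropy of order $p$ is
\[
h_p(X)=\frac1{1-p}\log\int f^p ,
\]
with $h_1(X)=-\int f\log f$ and $h_\infty(X)=-\log\|f\|_\infty$. These quantities are the same for $X$ and $X^*$. For sums one has the following theorem, whose case $p<1$ with two summands is implicit in the work of Brascamp and Lieb \cite{BL76}.

\begin{thm}[Wang, Madiman \cite{WM14}]\label{thm:WM}
Let $X_1,\dots,X_m$ be independent with densities on $\R^d$, and take $X_1^*,\dots,X_m^*$ independent as well. For $0<p\le\infty$,
\[
h_p(X_1+\dots+X_m)\ge h_p(X_1^*+\dots+X_m^*),
\]
provided, when $p=1$, that both sides are defined.
\end{thm}

Now let $B$ be a real $k\times m$ matrix of rank $k$, acting on $(\R^d)^m$ by $(Bx)_j=\sum_iB_{ji}x_i$. Our subject is the inequality
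\begin{equation}\label{eq:main}
h_p(BX)\ge h_p(BX^*),
\end{equation}
where $X=(X_1,\dots,X_m)$ and $X^*=(X_1^*,\dots,X_m^*)$ have independent entries.

The problem comes from a paper of Melbourne \cite{Mel}, who proved that rearrangement does not increase the integral of the sup-convolution in the Pr\'ekopa-Leindler inequality. Seeking a counterpart of the Brascamp-Lieb-Luttinger inequality (BLL) for Barthe's theorem \cite{Bar98}, he asked for which $B$ one has
\begin{equation}\label{eq:mel}
\int\sup_{Bx=y}\prod_i g_i(x_i)\,dy\ \ge\ \int\sup_{Bx=y}\prod_i g_i^*(x_i)\,dy .
\end{equation}
His results give the case $k=1$. The family \eqref{eq:main} joins this question to BLL. At integer orders $p\ge2$ it is an instance of BLL, and so holds for all $B$. If it is applied to densities proportional to $g_i^{1/p}$, with $g_i$ bounded and compactly supported, then as $p\to0$ it becomes \eqref{eq:mel} with essential suprema. By Theorem \ref{thm:WM} the whole family is valid for $k=1$. We ask how much of it survives for $k\ge2$, working throughout at positive orders.

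Our first main result (Theorem \ref{thm:class}) is that for each $0<p<2$ and each $d$,
\begin{center}
\eqref{eq:main} holds for all $X$ if and only if the columns of $B$ lie on $k$ lines through $0$.
\end{center}
For such a matrix, $BX$ consists of $k$ independent sums after a change of basis. Below order two, then, the case $k=1$ has no non-trivial matrix extension. Our second main result (Theorem \ref{thm:orders}) is that for $d\le2$ and $0<p\le\infty$,
\begin{center}
\eqref{eq:main} holds for all $B$ and $X$ if and only if $p\in\{2,3,4,\dots\}\cup\{\infty\}$.
\end{center}
In these dimensions BLL accounts for every valid order. We do not know whether non-integer orders $p>2$ also fail when $d\ge3$. As a complement, Theorem \ref{thm:rank} shows that \eqref{eq:main} holds in every dimension when $p\ge k$. This settles all positive orders for matrices of rank two, and shows that counterexamples of large order need large rank.

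The case $p=1$ has its own motivation. For $d=1$, Zamir and Feder \cite{ZF93} extended the entropy power inequality to matrices: $h_1(BX)\ge h_1(BZ)$, where the $Z_i$ are independent Gaussians with $h_1(Z_i)=h_1(X_i)$. When $k=1$, Theorem \ref{thm:WM} places $h_1(BX^*)$ between the two sides. We find that this refinement already fails for the pair $(X_0+X_1,X_0+X_2)$.

Inequalities that hold only at integer exponents are familiar elsewhere, for example for entrywise powers of positive definite matrices of arbitrary size \cite{FH77}, and for heat flow monotonicity in the Hausdorff-Young inequality \cite{BBC09}. As in those works, the failure is traced to a Taylor coefficient of the wrong sign. The difficulty here is to isolate that coefficient using only images of product densities, while all the terms before it remain almost unchanged by rearrangement.

Section \ref{sec:prelim} fixes notation and gives a first variation test for the failure of \eqref{eq:main}. Section \ref{sec:two} applies the test to a $2\times3$ matrix, and Section \ref{sec:class} passes to general matrices. Non-integer orders above two are treated in Section \ref{sec:orders}, and the positive result in Section \ref{sec:rank}. Section \ref{sec:sets} compares functions with sets and ends with two questions.

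\section{Preliminaries}\label{sec:prelim}

We write $|A|$ for Lebesgue measure, $D_r$ for the open ball of radius $r$ about $0$ in $\R^d$, and $\omega_d=|D_1|$. The letters $c,C$ denote positive constants that may change from line to line. A $k\times m$ matrix is always assumed to have rank $k$.

\subsection{Rearrangements}

For $A\subseteq\R^d$ of finite measure, $A^*$ is the ball $D_r$ of the same measure, and $f^*=\int_0^\infty\ind_{\{f>\lambda\}^*}\,d\lambda$ for integrable $f\ge0$. The map $f\mapsto f^*$ is a contraction in $L^1$. If $a_i\ge0$ and the sets $A_i$ are nested, then
\begin{equation}\label{eq:nested}
\Big(\sum_ia_i\ind_{A_i}\Big)^*=\sum_ia_i\ind_{A_i^*}.
\end{equation}
See \cite{Mel,WM14} for these facts. For $f=(f_1,\dots,f_m)$ we put $f_*=(f_1^*,\dots,f_m^*)$.

\begin{thm}[Rogers \cite{Rog57}; Brascamp, Lieb, Luttinger \cite{BLL74}]\label{thm:BLL}
For real $a_{ij}$ and finitely many integrable $f_i:\R^d\to[0,\infty)$,
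\[
\int_{(\R^d)^N}\prod_if_i\Big(\sum_{j=1}^Na_{ij}x_j\Big)dx\le\int_{(\R^d)^N}\prod_if_i^*\Big(\sum_{j=1}^Na_{ij}x_j\Big)dx .
\]
\end{thm}

\subsection{Linear images}

\begin{defn}
Fix $d$. A matrix $B$ \emph{rearranges at order $p$} if \eqref{eq:main} holds whenever the $X_i$ have bounded, compactly supported densities on $\R^d$.
\end{defn}

For such densities all the entropies are finite. The property is unaffected by permuting the columns of $B$ or multiplying them by non-zero scalars. It is also unaffected by invertible row operations, which add the same constant to both sides of \eqref{eq:main}.

Let $T_Bf$ be the density of the image of $\prod_if_i(x_i)\,dx$ under $B$. Up to a constant factor, $T_Bf(y)$ is the integral of $\prod_if_i(x_i)$ over the fiber $\{Bx=y\}$. The map $T_B$ is multilinear, and $\|T_Bf\|_1\le\prod_i\|f_i\|_1$, with equality for non-negative $f_i$. Uniform bounds on the $f_i$ and their supports give uniform bounds on $T_Bf$ and its support.

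For $0<p<\infty$ define
\[
\psi(x)=\frac{x^p}{p(p-1)}\quad(p\ne1),\qquad\psi(x)=x\log x\quad(p=1),\qquad J_B(f)=\int\psi(T_Bf).
\]
In all cases $\psi(0)=0$ and $\psi''(x)=x^{p-2}$. Since $T_Bf$ and $T_Bf_*$ have the same integral, normalization plays no role, and $B$ rearranges at order $p$ exactly when
\[
J_B(f)\le J_B(f_*)
\]
for all bounded, compactly supported $f_i\ge0$. By bounded convergence, $\int\psi(\rho)$ is continuous under $L^1$ convergence of functions $\rho\ge0$ that have a common bound and a common bounded support. We refer to this as the continuity of $J_B$.

The next statement is an immediate consequence of BLL.

\begin{prop}\label{prop:integer}
Every matrix rearranges at the orders $2,3,4,\dots$ and $\infty$.
\end{prop}

\begin{proof}
For an integer $p\ge2$, $\int(T_Bf)^p$ is a constant times the integral of $\prod_{l=1}^p\prod_if_i(x_i^l)$ over the subspace $\{Bx^1=\dots=Bx^p\}$. This subspace is defined by equations with scalar coefficients, so Theorem \ref{thm:BLL} applies. Letting $p\to\infty$ gives the remaining order.
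\end{proof}

\subsection{Repeated observations}

Let $O_n$ be the $n\times(n+1)$ matrix
\[
O_n(x_0,\dots,x_n)=(x_0+x_1,\dots,x_0+x_n).
\]
We regard $X_0$ as a signal and $X_1,\dots,X_n$ as identically distributed noise. Then
\[
T_{O_n}(v,f,\dots,f)=\int v(t)\,\sigma_t\,dt,\qquad\text{where }\ \sigma_t(y)=\prod_{i=1}^nf(y_i-t).
\]

\begin{defn}
A \emph{profile} is a positive, spherically symmetric, non-increasing function $f$ on $\R^d$ such that, for some $C$, we have $f(x)\le Ce^{-|x|/C}$ and $f(x+t)\le Cf(x)$ for all $x$ and all $|t|\le1$.
\end{defn}

A profile is continuous almost everywhere, and $c\sigma_0\le\sigma_t\le C\sigma_0$ for $t$ in a bounded set. Put $p_0=\min\{p,1/2\}$. Checking the cases $p<1$, $p=1$ and $p>1$ separately gives
\begin{equation}\label{eq:dom}
|\psi'(\rho)|\,\sigma_0\le C'\sigma_0^{p_0}\ \text{ if }c\sigma_0\le\rho\le C,\qquad
|\psi(\rho)|\le C'\sigma_0^{p_0}\ \text{ if }0\le\rho\le C\sigma_0,
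\end{equation}
with $C'$ independent of $\rho$. The function $\sigma_0^{p_0}$ is integrable.

\begin{lem}\label{lem:test}
Let $0<p<\infty$, let $f$ be a profile, and for $a,b,M>0$ set
\[
W(s)=\int\psi'\Big(a\sigma_0+b\int_{D_M}\sigma_t\,dt\Big)\sigma_s\,dy .
\]
Suppose $W(s_1)<W(s_2)$ for some $0<|s_1|<|s_2|<M$. Then $O_n$ does not rearrange at order $p$, and there is a counterexample in which $X_1,\dots,X_n$ share a spherically symmetric decreasing density.
\end{lem}

\begin{proof}
All limits in this proof are justified by \eqref{eq:dom} and dominated convergence. In particular $W$ is continuous. Fix $R$ with $|s_1|<R<|s_2|$. Choose small balls $E_1,E_2$ of equal radius, centered at $s_1,s_2$, such that
\[
E_1\subseteq D_R\setminus D_{|s_1|/2},\qquad E_2\subseteq D_M\setminus D_R,\qquad\int_{E_1}W<\int_{E_2}W .
\]
Put
\[
v=a|D_\delta|^{-1}\ind_{D_\delta}+b\ind_{D_M},\qquad W_\delta(s)=\int\psi'\Big(\int v(t)\sigma_t\,dt\Big)\sigma_s\,dy.
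\]
As $\delta\to0$, the average of $\sigma_t$ over $t\in D_\delta$ tends to $\sigma_0$ almost everywhere. We may therefore fix $\delta<|s_1|/2$ with $\int_{E_1}W_\delta<\int_{E_2}W_\delta$.

The set $A=(D_R\setminus E_1)\cup E_2$ satisfies $D_\delta\subseteq A\subseteq D_M$ and $A^*=D_R$. By \eqref{eq:nested}, $(v+\tau\ind_A)^*=v+\tau\ind_{D_R}$ for $\tau\ge0$. The difference
\[
J_{O_n}(v+\tau\ind_A,f,\dots,f)-J_{O_n}(v+\tau\ind_{D_R},f,\dots,f)
\]
vanishes at $\tau=0$, where its right derivative is $\int_{E_2}W_\delta-\int_{E_1}W_\delta>0$. It is thus positive for some $\tau>0$. It stays positive when $f$ is replaced by $f\ind_{D_L}$ with $L$ large. This last function is bounded, compactly supported, and almost everywhere equal to its rearrangement.
\end{proof}

\section{Rearrangement and two observations}\label{sec:two}

We first treat the smallest matrix not covered by Theorem \ref{thm:WM}. The noise will be a spike standing on a low plateau.

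\begin{thm}\label{thm:two}
Let $d\ge1$ and $0<p<2$. There are independent $X_0,X_1,X_2$ with bounded, compactly supported densities on $\R^d$, where $X_1$ and $X_2$ share a spherically symmetric decreasing density, such that
\[
h_p(X_0+X_1,X_0+X_2)<h_p(X_0^*+X_1,X_0^*+X_2).
\]
\end{thm}

\begin{proof}
Let $g=\ind_{D_1}$ and $\phi(x)=\min\{1,e^{7-|x|}\}$. For $0<\eta<1$ the function $f=g+\eta\phi$ is a profile. Take $n=2$ and define
\[
U(y)=\int_{\R^d}\sigma_t(y)\,dt=(f*f)(y_1-y_2),\qquad K(s)=\int U^{p-2}\sigma_0\sigma_s\,dy .
\]
Fix points with $|s_1|=2$ and $|s_2|=4$. We claim that for small $\eta$,
\begin{equation}\label{eq:K}
K(s_1)<K(s_2)<\infty .
\end{equation}

Let $s\in\{s_1,s_2\}$. The balls $D_1$ and $D_1+s$ are disjoint, and both $\phi$ and $\phi(\cdot-s)$ equal $1$ on their union. Hence, with constants independent of $\eta$,
\begin{align*}
P(x)&\coloneqq\eta^{-1}f(x)f(x-s)=g(x)+g(x-s)+\eta\phi(x)\phi(x-s)\le Ce^{-2|x|},\\
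u(z)&\coloneqq\eta^{-1}(f*f)(z)=\eta^{-1}(g*g)(z)+2(g*\phi)(z)+\eta(\phi*\phi)(z)\ge ce^{-|z|}.
\end{align*}
In this notation
\[
\eta^{-p}K(s)=\iint u(y_1-y_2)^{p-2}P(y_1)P(y_2)\,dy_1dy_2 .
\]
As $p<2$, the integrand is at most $Ce^{-p(|y_1|+|y_2|)}$.

Let $\eta\to0$. Then $P$ tends to the indicator of $D_1\cup(D_1+s)$, a set of diameter at most $6$. For $|z|<2$ we have $(g*g)(z)>0$, so $u(z)^{p-2}\to0$. For $2\le|z|\le6$ we have $u(z)\to2\omega_d$. Two points of the same unit ball are at distance less than $2$, so dominated convergence gives
\[
\eta^{-p}K(s)\to2(2\omega_d)^{p-2}\,\big|\{(y_1,y_2)\in D_1\times(D_1+s):|y_1-y_2|\ge2\}\big| .
\]
The measure on the right equals $\omega_d^2$ for $s=s_2$ and is strictly smaller for $s=s_1$. This proves \eqref{eq:K}, and we fix such an $\eta$.

For $a\ge0$ let $V_a(s)=\int\psi'(U+a\sigma_0)\sigma_s\,dy$. This is finite by \eqref{eq:dom}, since $c\sigma_0\le U\le C$. The function $V_0$ is constant, because $U$ is invariant under $y\mapsto y+(s,s)$. Since $\psi''$ is decreasing,
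\[
0\le\frac{\psi'(U+a\sigma_0)-\psi'(U)}a\le U^{p-2}\sigma_0 ,
\]
and the quotient tends to its upper bound as $a\to0$. Thus $(V_a(s_i)-V_0)/a\to K(s_i)$, and by \eqref{eq:K} we may fix $a>0$ with $V_a(s_1)<V_a(s_2)$. With this $a$ and with $b=1$, the function $W$ of Lemma \ref{lem:test} converges pointwise to $V_a$ as $M\to\infty$, again by \eqref{eq:dom}. The lemma applies for large $M$.
\end{proof}

The mutual information between $X_0$ and $O_nX$ is $h_1(O_nX)-\sum_{i\ge1}h_1(X_i)$. By Theorem \ref{thm:WM}, rearranging a signal cannot increase the information in one observation through symmetric decreasing noise. The case $p=1$ of Theorem \ref{thm:two} says that two observations behave differently.

\begin{cor}
In every dimension there are a signal $X_0$ and, independent of it, i.i.d.\ noise vectors $X_1,X_2$ with a spherically symmetric decreasing density, such that
\[
I(X_0;X_0+X_1,X_0+X_2)<I(X_0^*;X_0^*+X_1,X_0^*+X_2)<\infty .
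\]
\end{cor}

\section{General matrices below order two}\label{sec:class}

Making a variable very concentrated removes its column, and making it very diffuse projects out its direction. These two operations carry Theorem \ref{thm:two} to every matrix that does not split.

\begin{thm}\label{thm:class}
Let $d\ge1$ and $0<p<2$. A $k\times m$ matrix $B$ of rank $k$ rearranges at order $p$ if and only if its columns lie on $k$ lines through the origin.
\end{thm}

\begin{proof}
If the columns lie on $k$ lines, then these lines span $\R^k$, and a row operation turns them into the coordinate axes. The $k$ entries of $BX$ are then linear combinations of disjoint groups of the $X_i$. Since $h_p$ is additive over independent entries, Theorem \ref{thm:WM} gives \eqref{eq:main}.

Suppose that the columns do not lie on $k$ lines. We may take the first $k$ columns to be the standard basis. Some other column then has at least two non-zero entries. After permuting and rescaling rows and columns, we may assume that column $k+1$ is $(1,1,\beta_3,\dots,\beta_k)$. Let $B'$ consist of the first $k+1$ columns.

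Theorem \ref{thm:two} provides bounded, compactly supported $v$ and $w=w^*$ with
\[
J_{O_2}(v,w,w)>J_{O_2}(v^*,w,w).
\]
Take $f_1=f_2=w$, $f_{k+1}=v$, and $f_j=\ind_{D_R}$ for $3\le j\le k$. Then
\[
T_{B'}f(y)=\int v(t)\,w(y_1-t)\,w(y_2-t)\prod_{j=3}^k\ind_{D_R}(y_j-\beta_jt)\,dt .
\]
This lies between $0$ and the bounded, compactly supported function $T_{O_2}(v,w,w)(y_1,y_2)$. For a constant $C$ independent of $R$, it equals the upper bound if $|y_j|<R-C$ for all $j\ge3$, and it vanishes if $|y_j|>R+C$ for some $j\ge3$. Consequently
\[
|D_R|^{2-k}J_{B'}(f)\to J_{O_2}(v,w,w)\qquad(R\to\infty).
\]
The same holds with $v^*$ in place of $v$, so we can fix $R$ with $J_{B'}(f)>J_{B'}(f_*)$.

Finally take $f_i=|D_\delta|^{-1}\ind_{D_\delta}$ for $i>k+1$. Passing from $B'$ to $B$ convolves both $T_{B'}f$ and $T_{B'}f_*$ with a probability measure supported within $C\delta$ of the origin. As $\delta\to0$ these convolutions converge in $L^1$ to the original functions. By continuity the strict inequality persists for small $\delta$.
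\end{proof}

\section{Non-integer orders}\label{sec:orders}

For $p>2$ the weight $U^{p-2}$ no longer suppresses nearby observations, and the construction of Section \ref{sec:two} stops working. We use instead a large number of weak observations.

\begin{thm}\label{thm:orders}
Let $d\in\{1,2\}$ and $0<p\le\infty$. All matrices rearrange at order $p$ if and only if $p\in\{2,3,4,\dots\}\cup\{\infty\}$. For every other $p$ there is an $n$ such that \eqref{eq:main} fails for $O_n$, with $X_1,\dots,X_n$ sharing a spherically symmetric decreasing density.
\end{thm}

The proof rests on two lemmas. Let $g=\ind_{D_{1/2}}$ and $\Gamma=g*g$, so that $\Gamma$ is positive on $D_1$ and zero elsewhere. The first lemma produces noise for which the moments of $t\mapsto\sigma_t$ approach those of the exponential of a Gaussian field with covariance $\Gamma$. It is the only place where $d\le2$ is used.

\begin{lem}\label{lem:gauss}
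Let $d\le2$ and $p\ge2$. For $0<\kappa<1$ there are a profile $f$, an integer $n$ and a number $Z>0$, all depending on $\kappa$, with the following property. For any fixed finite family of real numbers $\alpha_i$ with sum $p$,
\[
\Big(\frac1Z\int_{\R^d}\prod_if(y-t_i)^{\alpha_i}dy\Big)^n\to\exp\Big(\frac12\sum_{i,j}\alpha_i\alpha_j\Gamma(t_i-t_j)\Big)
\]
as $\kappa\to0$, uniformly for $t_i$ in bounded sets.
\end{lem}

\begin{proof}
Let $\theta=\kappa^3$. For $0<\beta\le\theta$, to be chosen, put
\[
\phi(x)=\frac{e^{-\beta|x|}}{1+\theta\log(1+|x|)},\qquad w(x)=\beta+\frac\theta{1+|x|},
\]
so that $|\nabla\log\phi|\le w\le2\theta$ away from the origin. Using polar coordinates, $p\ge2$, and $r^{d-1}\le1+r$, we find
\[
\int\phi^pw^2\le C\int_0^\infty\frac{\theta^2\,dr}{(1+r)(1+\theta\log(1+r))^2}+C\int_0^\infty\frac{(\beta+x)e^{-x}\,dx}{(1+\theta\log(1+x/\beta))^2}.
\]
Here $C$ is absolute, and we substituted $x=\beta r$ in the second term. The first integral equals $\theta$. The second tends to $0$ as $\beta\to0$ with $\theta$ fixed. Choose $\beta$ so that it is at most $\theta$. Then $\int\phi^pw^2=O(\kappa^3)$.

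Let $|t_i|\le R$. From here on, implied constants depend only on $p$, $R$ and the $\alpha_i$. Since $w(y-t)\le(1+R)w(y)$ for $|t|\le R$, we have
\[
\xi_i(y)\coloneqq\log\phi(y-t_i)-\log\phi(y)=O(w(y)).
\]
Because $\sum_i\alpha_i=p$, the terms of order zero and one in the $\xi_i$ cancel in
\[
\prod_i\phi(y-t_i)^{\alpha_i}-\sum_i\frac{\alpha_i}p\phi(y-t_i)^p=\phi(y)^p\Big(e^{\sum_i\alpha_i\xi_i}-\sum_i\frac{\alpha_i}pe^{p\xi_i}\Big).
\]
This expression is therefore $O(\phi^pw^2)$, and integrating it gives
\begin{equation}\label{eq:flat}
\int\prod_i\phi(y-t_i)^{\alpha_i}dy=\int\phi^p+O(\kappa^3).
\end{equation}

Now take the profile $f=\phi e^{\kappa g}$, and write $G(y)=\sum_i\alpha_ig(y-t_i)$. On the support of $G$ we have $\prod_i\phi(y-t_i)^{\alpha_i}=1+O(\kappa^3)$. Expanding $e^{\kappa G}$ and using \eqref{eq:flat},
\[
\int\prod_if(y-t_i)^{\alpha_i}dy=Z+\frac{\kappa^2}2\int G^2+O(\kappa^3),\qquad Z\coloneqq\int\phi^p+\kappa p\int g .
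\]
As $\phi\ge1/(2e)$ on $D_1$, the number $Z$ is bounded below, and $\kappa^2/Z\to0$. With $n=\lceil Z/\kappa^2\rceil$, the quantity in the statement equals $\exp(\frac12\int G^2+O(\kappa))$. It remains to note that $\int G^2=\sum_{i,j}\alpha_i\alpha_j\Gamma(t_i-t_j)$.
\end{proof}

Now fix a non-integer $p>2$. Set $q=p-1$, $r=\lceil q\rceil$ and $M=2r+2$, and choose points with $|s_1|=r+\frac12$ and $|s_2|=r+1$. For an integer $l\ge0$ define
\[
I_l(s)=\int_{(D_M)^l}\ \prod_{0\le i<j\le l+1}e^{\alpha_i\alpha_j\Gamma(t_i-t_j)}\,dt_1\cdots dt_l,
\]
where
\begin{equation}\label{eq:alpha}
t_0=0,\qquad t_{l+1}=s,\qquad\alpha_0=q-l,\qquad\alpha_1=\dots=\alpha_{l+1}=1 .
\end{equation}
Since $\Gamma$ has range one, $I_l$ can detect the position of $s$ only through a chain of points joining $s$ to $0$. We have placed $s_1$ so that the first such chain appears just when $\alpha_0$ becomes negative.

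\begin{lem}\label{lem:chain}
We have $I_l(s_1)=I_l(s_2)$ for $0\le l<r$, and $I_r(s_1)<I_r(s_2)$.
\end{lem}

\begin{proof}
We use the Mayer expansion from statistical mechanics. Write $e^{\alpha_i\alpha_j\Gamma}=1+\zeta_{ij}$, where $\zeta_{ij}$ vanishes outside $D_1$. Then
\[
I_l(s)=\sum_{\mathcal G}\int_{(D_M)^l}\prod_{\{i,j\}\in\mathcal G}\zeta_{ij}(t_i-t_j)\,dt ,
\]
the sum being over all simple graphs on $\{0,\dots,l+1\}$. Let $l\le r$ and $s\in\{s_1,s_2\}$.

Suppose that $0$ and $l+1$ lie in different components of $\mathcal G$. The integral factors over the components, and only the component of $l+1$ involves $s$. Where the integrand of that factor is non-zero, all its points lie within distance $l$ of $s$, and hence in $D_M$. Its variables may therefore be integrated over all of $\R^d$. By translation invariance, $\mathcal G$ contributes equally at $s_1$ and $s_2$.

Suppose instead that $0$ and $l+1$ are at a finite graph distance $e$. A non-zero contribution requires $|s|<e\le l+1\le r+1$. This forces $s=s_1$, $l=r$ and $e=r+1$. A graph on $r+2$ vertices with two vertices at distance $r+1$ is a path between them, and there are $r!$ such paths. On each path the restriction to $D_M$ is again automatic. Thus $I_l(s_1)=I_l(s_2)$ for $l<r$, while
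\[
I_r(s_1)-I_r(s_2)=r!\,\Big[\big(e^{(q-r)\Gamma}-1\big)*\big(e^\Gamma-1\big)^{*r}\Big](s_1).
\]
Since $q<r$, the first factor is negative on $D_1$. The other $r$ factors are positive on $D_1$, and all of them vanish elsewhere. The convolution is therefore negative on $D_{r+1}$, which contains $s_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:orders}]
By Proposition \ref{prop:integer} and Theorem \ref{thm:two}, only non-integer $p>2$ remain. Take $f,n,Z$ from Lemma \ref{lem:gauss}, and let $W$ be as in Lemma \ref{lem:test} with $a=1$ and $b=\varepsilon$. Then
\[
qW(s)=\int\sigma_0^q\,(1+\varepsilon S)^q\,\sigma_s\,dy,\qquad S=\int_{D_M}\frac{\sigma_t}{\sigma_0}\,dt .
\]
Since $q<r+1$, Taylor's theorem gives, for all $x\ge0$,
\[
\Big|(1+x)^q-\sum_{l=0}^r\binom qlx^l\Big|\le\Big|\binom q{r+1}\Big|\,x^{r+1}.
\]
The exponents in \eqref{eq:alpha} have sum $p$. By Tonelli's theorem and Lemma \ref{lem:gauss}, for each $l\le r+1$,
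\[
Z^{-n}\int\sigma_0^qS^l\sigma_s\,dy=\int_{(D_M)^l}\Big(\frac1Z\int_{\R^d}\prod_{i=0}^{l+1}f(y-t_i)^{\alpha_i}dy\Big)^ndt\ \to\ c_lI_l(s)
\]
as $\kappa\to0$, where $c_l=\exp(\frac12\Gamma(0)\sum_i\alpha_i^2)$. By Lemma \ref{lem:chain} the terms with $l<r$ cancel in the limit, leaving
\[
\limsup_{\kappa\to0}\ qZ^{-n}\big(W(s_1)-W(s_2)\big)\le\binom qr c_r\big(I_r(s_1)-I_r(s_2)\big)\varepsilon^r+C\varepsilon^{r+1}.
\]
Here $C=|\binom q{r+1}|\,c_{r+1}(I_{r+1}(s_1)+I_{r+1}(s_2))$ does not depend on $\varepsilon$. We have $\binom qr>0$ because $q>r-1$, so the coefficient of $\varepsilon^r$ is negative. Choose first $\varepsilon$ and then $\kappa$ small. Then $W(s_1)<W(s_2)$, and Lemma \ref{lem:test} completes the proof.
\end{proof}

\section{Orders above the rank}\label{sec:rank}

The matrices in Section \ref{sec:orders} are large. Some growth of the rank with $p$ is unavoidable.

\begin{thm}\label{thm:rank}
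In every dimension $d$, a matrix of rank $k$ rearranges at every order $p\ge k$.
\end{thm}

Together with Theorem \ref{thm:class}, this gives the following.

\begin{cor}
Let $d\ge1$ and $0<p\le\infty$. A $2\times m$ matrix with three pairwise linearly independent columns rearranges at order $p$ if and only if $p\ge2$.
\end{cor}

We follow the sliding proof of BLL \cite{BLL74}, and need a monotonicity statement at fractional exponents. The idea of obtaining one from an explicit derivative for Gaussians, after clearing a determinant from the denominator, is due to Bennett, Carbery and Tao \cite{BCT06}. We clear the determinant by adding two dimensions to each variable, in the spirit of the dimensional reduction formulas of Brydges and Imbrie \cite{BI03}.

Let $w_1,\dots,w_N$ span $\R^k$ and let $c_1,\dots,c_N\in\R$. For $t\in\R$ and $x,y,z\in\R^k$ define $s=s(t,x,y,z)\in\R^N$ by
\[
s_j=(\langle w_j,x\rangle-tc_j)^2+\langle w_j,y\rangle^2+\langle w_j,z\rangle^2 .
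\]
For a set $S$ of indices, put $\partial_S=\prod_{j\in S}(-\partial/\partial s_j)$. When $S$ has $k+1$ elements, let $\Delta_S$ be the determinant of the vectors $(w_j,-c_j)$, $j\in S$.

\begin{lem}\label{lem:identity}
For $G\in C_c^\infty(\R^N)$,
\[
\frac d{dt}\int_{\R^k}G(s(t,x,0,0))\,dx=-\frac{2t}{\pi^k}\sum_{\#S=k+1}\Delta_S^2\int_{\R^{3k}}(\partial_SG)(s(t,x,y,z))\,dx\,dy\,dz .
\]
\end{lem}

\begin{proof}
First consider $G(s)=e^{-\sum_j\lambda_js_j}$ with $\lambda_j>0$. Let $A=\sum_j\lambda_jw_jw_j^T$, and let $\tilde A$ be the corresponding sum for the vectors $(w_j,-c_j)$. Completing the square, the integral on the left is
\[
Q(t)=\pi^{k/2}(\det A)^{-1/2}\exp\big(-t^2\det\tilde A/\det A\big).
\]
The integral indexed by $S$ on the right is $Q(t)\,\pi^k(\det A)^{-1}\prod_{j\in S}\lambda_j$. The identity is now the Cauchy-Binet formula $\det\tilde A=\sum_S\Delta_S^2\prod_{j\in S}\lambda_j$.

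Both sides are holomorphic in $\lambda$ on $\{\operatorname{Re}\lambda_j>0\text{ for all }j\}$, so they agree there. For $G\in C_c^\infty$, Fourier inversion applied to $e^{\sum_js_j}G(s)$ writes $G$ as an integral of the functions $e^{-\sum_j(1+i\xi_j)s_j}$ against a Schwartz function of $\xi$. The general case follows by Fubini's theorem and differentiation under the integral.
\end{proof}

\begin{lem}\label{lem:slide}
Let $u_1,\dots,u_L$ be bounded, compactly supported, even log-concave functions on $\R^k$, let $v_1,\dots,v_L\in\R^k$, and let $k\le p<\infty$. Then $\int(\sum_au_a(x-tv_a))^pdx$ is non-increasing in $t\ge0$.
\end{lem}

\begin{proof}
The assertion is stable under $L^p$ limits of the $u_a$. Their superlevel sets are bounded, convex and symmetric, so each $u_a$ is a limit of positive combinations of indicators of symmetric polytopes. Splitting these sums and smoothing the indicators, we may assume that
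\[
u_a(x)=\gamma_a\prod_{j\in N_a}\chi(\langle w_j,x\rangle^2).
\]
Here $\gamma_a>0$, the index sets $N_a$ are disjoint, each family $(w_j)_{j\in N_a}$ spans $\R^k$, and $\chi\ge0$ is smooth, non-increasing, and zero on $[1,\infty)$.

Put $c_j=\langle w_j,v_a\rangle$ for $j\in N_a$, and for $\varepsilon>0$ let
\[
H(s)=\sum_a\gamma_a\prod_{j\in N_a}\chi(s_j),\qquad G=(H+\varepsilon)^p-\varepsilon^p .
\]
Then $H(s(t,x,0,0))=\sum_au_a(x-tv_a)$, and $\partial_SH\ge0$ for every set $S$. By the chain rule, $\partial_SG$ is the sum, over partitions of $S$ into blocks $S_1,\dots,S_l$, of
\[
p(p-1)\cdots(p-l+1)\,(H+\varepsilon)^{p-l}\,\partial_{S_1}H\cdots\partial_{S_l}H .
\]
If $\#S=k+1$, all these terms are non-negative because $p\ge k$.

For bounded $t$, the condition $s(t,x,y,z)\in\operatorname{supp}G$ confines $(x,y,z)$, and hence $s$, to a compact set. Multiplying $G$ by a cutoff equal to $1$ near that set changes neither side of Lemma \ref{lem:identity}. The lemma thus shows that $\int G(s(t,x,0,0))\,dx$ is non-increasing in $t\ge0$. Now let $\varepsilon\to0$.
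\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rank}]
By Theorem \ref{thm:WM} and Proposition \ref{prop:integer} we may assume $2\le k\le p<\infty$. We must show that $\|T_Bf\|_p\le\|T_Bf_*\|_p$.

We first show that Steiner symmetrization of all the $f_i$ in a common direction does not decrease $\|T_Bf\|_p$. By rotation invariance, take the last coordinate direction of $\R^d$. Steiner symmetrization is an $L^1$ contraction, so by continuity we may suppose that the $f_i$ are constant on the cubes of a grid. Each $f_i$ is then a finite positive combination of functions $\ind_Q(x')\ind_E(x_d)$. Here $Q$ is a grid cube in $\R^{d-1}$, absent if $d=1$, each $E$ is a finite union of disjoint closed intervals, and the sets $E$ attached to one cube are nested. Symmetrization replaces each $E$ by $E^*$.

Write each interval as $I+c$ with $I$ centered. Replace it by $I+tc$, and let $t$ decrease from $1$. By multilinearity, for fixed $y'\in(\R^{d-1})^k$ the function $T_Bf(y',\cdot)$ on $\R^k$ is a finite sum $\sum_au_a(\cdot-tv_a)$. Each $u_a$ is a non-negative multiple, independent of $t$, of a function $T_B(\ind_{I_1},\dots,\ind_{I_m})$. Such a function is even, and it is log-concave by the Pr\'ekopa-Leindler inequality. Applying Lemma \ref{lem:slide} and integrating in $y'$, we see that $\|T_Bf\|_p$ does not decrease during the motion. When two intervals of the same set $E$ touch, merge them and restart. After finitely many restarts every $E$ is an interval, and at $t=0$ it has become $E^*$.

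A bounded measurable set $A$ can be brought arbitrarily close in measure to $A^*$ by finitely many Steiner symmetrizations \cite{BLL74}. Further symmetrizations do not increase its distance from $A^*$, so finitely many sets can be treated in turn. Applying this to level sets and using continuity proves the inequality for simple $f_i$. One more $L^1$ approximation gives the general case.
\end{proof}

\section{Sets, functions, and open questions}\label{sec:sets}

The method of \cite{Mel} is to lift a rearrangement inequality from sets to functions, under the hypothesis that the images of rearranged sets are totally ordered by inclusion. That hypothesis fails for $k\ge2$. For $O_n$ on the line, the inequality for sets holds at every order, so it is the passage from sets to functions that breaks down in our examples.

\begin{prop}\label{prop:sets}
Let $d=1$ and $0<p<\infty$. If $X_0,\dots,X_n$ are independent and uniform on bounded Borel sets $A_0,\dots,A_n$ of positive measure, then $h_p(O_nX)\ge h_p(O_nX^*)$.
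\end{prop}

\begin{proof}
Let $\rho=T_{O_n}(\ind_{A_0},\dots,\ind_{A_n})$. Then $\rho(y)=|E_y|$, where
\[
E_y=\{t\in A_0:y_i-t\in A_i\text{ for }1\le i\le n\}.
\]
For $\lambda>0$, the number $(\rho(y)-\lambda)_+$ is the measure of the set of $t\in E_y$ with $|E_y\cap(t,\infty)|>\lambda$. For such $t$,
\[
|A_0\cap(t,\infty)|>\lambda\qquad\text{and}\qquad|A_i\cap(-\infty,y_i-t)|>\lambda\quad(1\le i\le n).
\]
When the sets are intervals, these conditions on $t\in E_y$ are also sufficient. Integrating in $t$ and $x_i=y_i-t$ gives
\[
\int(\rho-\lambda)_+\le\prod_{i=0}^n(|A_i|-\lambda)_+ ,
\]
with equality for intervals. Rearrangement therefore does not increase $\int\min\{\rho,\lambda\}$. Take $\Lambda=|A_0|$, which bounds $\rho$ before and after rearrangement. The conclusion follows from
\[
\psi(x)=\psi'(\Lambda)x-\int_0^\Lambda\min\{x,\lambda\}\,\lambda^{p-2}d\lambda\qquad(0\le x\le\Lambda).\qedhere
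\]
\end{proof}

For subsets of the line, Zamir and Feder \cite{ZF98} proved that $|B(A_1\times\dots\times A_m)|$ is smallest for intervals, for every matrix $B$. This suggests that Proposition \ref{prop:sets} may be a case of something more general.

\begin{ques}
Does \eqref{eq:main} hold for all $B$ and all $p>0$ when $d=1$ and the $X_i$ are uniform on bounded sets?
\end{ques}

Lemma \ref{lem:gauss} needed a decaying function that is nearly $1$ on a large ball and has small Dirichlet energy. No such function exists for $d\ge3$, where balls have positive capacity. This leaves the following undecided.

\begin{ques}
Let $d\ge3$. Is there a non-integer $p>2$ at which all matrices rearrange?
\end{ques}

\begin{thebibliography}{99}

\bibitem{Bar98}
F.~Barthe.
\newblock On a reverse form of the Brascamp-Lieb inequality.
\newblock {\em Invent. Math.}, 134:335--361, 1998.

\bibitem{BBC09}
J.~Bennett, N.~Bez, and A.~Carbery.
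\newblock Heat-flow monotonicity related to the Hausdorff-Young inequality.
\newblock {\em Bull. Lond. Math. Soc.}, 41:971--979, 2009.

\bibitem{BCT06}
J.~Bennett, A.~Carbery, and T.~Tao.
\newblock On the multilinear restriction and Kakeya conjectures.
\newblock {\em Acta Math.}, 196:261--302, 2006.

\bibitem{BL76}
H.~J. Brascamp and E.~H. Lieb.
\newblock Best constants in Young's inequality, its converse, and its generalization to more than three functions.
\newblock {\em Advances in Math.}, 20:151--173, 1976.

\bibitem{BLL74}
H.~J. Brascamp, E.~H. Lieb, and J.~M. Luttinger.
\newblock A general rearrangement inequality for multiple integrals.
\newblock {\em J. Functional Analysis}, 17:227--237, 1974.

\bibitem{BI03}
D.~C. Brydges and J.~Z. Imbrie.
\newblock Branched polymers and dimensional reduction.
\newblock {\em Ann. of Math. (2)}, 158:1019--1039, 2003.

\bibitem{FH77}
C.~H. FitzGerald and R.~A. Horn.
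\newblock On fractional Hadamard powers of positive definite matrices.
\newblock {\em J. Math. Anal. Appl.}, 61:633--642, 1977.

\bibitem{Mel}
J.~Melbourne.
\newblock Rearrangement and Pr\'ekopa-Leindler type inequalities.
\newblock arXiv:1806.08837, 2018.

\bibitem{Rog57}
C.~A. Rogers.
\newblock A single integral inequality.
\newblock {\em J. London Math. Soc.}, 32:102--108, 1957.

\bibitem{WM14}
L.~Wang and M.~Madiman.
\newblock Beyond the entropy power inequality, via rearrangements.
\newblock {\em IEEE Trans. Inform. Theory}, 60:5116--5137, 2014.

\bibitem{ZF93}
R.~Zamir and M.~Feder.
\newblock A generalization of the entropy power inequality with applications.
\newblock {\em IEEE Trans. Inform. Theory}, 39:1723--1728, 1993.

\bibitem{ZF98}
R.~Zamir and M.~Feder.
\newblock On the volume of the Minkowski sum of line sets and the entropy-power inequality.
\newblock {\em IEEE Trans. Inform. Theory}, 44:3039--3043, 1998.

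\end{thebibliography}

\end{document}
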